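# Walking Without Restarts: A Short Proof for Nearest Neighbor Search under Two Disorder Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goyal, Lifshits and Schütze gave a zero-error combinatorial algorithm for exact nearest neighbor search among $n$ points with disorder constant $D$. It uses $\mathcal{O}(n^2)$ space, $\mathcal{O}(n^2\log n)$ preprocessing time and $\mathcal{O}(D\log n\log\log n+D^2)$ expected query time. We give a shorter proof of this guarantee by running a different walk on the same data structure. Every round of the walk halves the rank of the current point with probability at least $1/(12D)$, whatever happened before. Hence the analysis needs no probability amplification, union bound or restarts.

We assume that the database together with the query satisfies the two disorder inequalities used in the original proof. The original statement displays only the first. In a separate argument we show that the second cannot be dropped: if similarities may be asymmetric, as in the original framework, then no zero-error combinatorial algorithm achieves this query time under the first inequality alone.

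**Categories and Subject Descriptors:** E.1 [Data Structures]; F.2.2 [Analysis of Algorithms and Problem Complexity]: sorting and searching

**General Terms:** Algorithms, Theory

**Keywords:** Nearest neighbor search, comparison-based search, disorder inequality, greedy walk, zero-error algorithms

## 1. INTRODUCTION

### Challenge.

A *combinatorial* search algorithm must find the point of a database $S$ most similar to a query $q$ while using similarity values only in comparisons. Goyal, Lifshits and Schütze [1] introduced this model, with approximate triangle inequalities on ranks in place of a metric. Their Theorem 1 gives a zero-error algorithm, Ranwalk, with expected query time $\mathcal{O}(D\log n\log\log n+D^2)$.

If the current point $p$ is the $r$th neighbor of $q$, it pays to sample among the roughly $Dr$ nearest neighbors of $p$. The difficulty is that the algorithm does not know $r$. Ranwalk follows a timetable, which presumes that $r\le n/2^k$ after $k$ steps. One unlucky step invalidates the timetable, and most of the analysis deals with this danger. It amplifies the success probability of each step, conditions on the success of earlier steps, takes a union bound, and counts restarts.

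### Walking without a timetable.

The algorithm can estimate $r$ directly. The position of $q$ in the sorted list of $p$ is within a factor $D$ of $r$. So only $\mathcal{O}(1+\log D)$ powers of two are candidates for the right neighborhood size, and we can afford one sample for each. An unlucky round now does no harm, because the same estimate applies to the next round.

### Results.

Theorem 1 establishes the guarantee of [1, Theorem 1]: exact answers, zero error, and the same three resource bounds. We keep the data structure and the stopping test of Ranwalk and replace its walk. The proof takes three short paragraphs and uses no outside results.

The hypothesis needs a comment. The statement in [1] displays only inequality (1) below. The last paragraph of its proof, however, bounds $\mathrm{rank}_p(p')$ using $\mathrm{rank}_p(q)$ and $\mathrm{rank}_{p'}(q)$. This is inequality (2) below, one of the variants listed in Section 2 of [1]. We assume both, and we use (2) only at the same place.

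Theorem 2 shows that some correction of the printed statement is unavoidable. Under (1) alone, with asymmetric similarities allowed, every zero-error combinatorial algorithm exceeds the claimed query time. What our proof gives under (1) alone is either zero error with $D^3$ in place of $D^2$, or the claimed time with error probability at most $1/n$.

We do not claim to simplify the analysis of Arwalk, the bounded-error algorithm of [1] that uses less space.

### Outline.

Section 2 fixes the notation. Section 3 contains the algorithm and its complete analysis. Section 4 shows that inequality (1) is not enough, and is not needed for Section 3. Section 5 discusses earlier work and open questions.

## 2. COMBINATORIAL FRAMEWORK AND DISORDER INEQUALITIES

The definitions are those of [1]. Let $S$ be a database of $n\ge4$ points, let $q\notin S$ be a query, and let $\sigma$ be a similarity function, possibly asymmetric. Logarithms are to base 2.

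DEFINITION 1. *(rank) Each $x\in S\cup\{q\}$ orders the other points $y$ of $S\cup\{q\}$ by decreasing $\sigma(x,y)$, with ties broken by a fixed rule. The position of $y$ in this order is $\mathrm{rank}_x(y)\in\{1,\dots,n\}$, and $\mathrm{rank}_x(x)=0$. The nearest neighbor of $q$ is the point $p^*$ with $\mathrm{rank}_q(p^*)=1$.*

DEFINITION 2. *(disorder inequalities) The first and second disorder inequalities with constant $D\ge1$ require that for all $x,y,z\in S\cup\{q\}$,*

$$\mathrm{rank}_x(y)\le D\,(\mathrm{rank}_z(x)+\mathrm{rank}_z(y)),\tag{1}$$

$$\mathrm{rank}_x(y)\le D\,(\mathrm{rank}_x(z)+\mathrm{rank}_y(z)).\tag{2}$$

Taking $z=y$ in (1) gives

$$\mathrm{rank}_x(y)\le D\,\mathrm{rank}_y(x).\tag{3}$$

As in [1], the algorithm knows $D$. Evaluating a similarity, comparing two similarities and drawing a random index each take unit time.

## 3. NEAREST NEIGHBOR SEARCH WITHOUT RESTARTS

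The *list* of $p\in S$ is the set $S\setminus\{p\}$ sorted in the order of $p$. Let $N_p(m)$ consist of its first $\lfloor m\rfloor$ entries, or of the whole list if it is shorter. This set has at most $m$ points and contains every $x\in S\setminus\{p\}$ with $\mathrm{rank}_p(x)\le m$.

We can test whether $\mathrm{rank}_p(q)\le m$ with one comparison, between $q$ and entry $\lfloor m\rfloor$ of the list of $p$. If there is no such entry, the answer is yes.

We call the algorithm Winwalk, since it samples from a window of neighborhood sizes.

> **Winwalk algorithm**
>
> **Preprocessing:** Compute and store the list of every point of $S$.
>
> **Query processing:**
>
> 1. Let $p$ be any point of $S$.
> 2. While $\mathrm{rank}_p(q)>D$, perform the following *round*.
>    - By binary search on the exponent, find the least power of two $a\ge\mathrm{rank}_p(q)$.
>    - For each power of two $m\in[a,\,4D^2a]$, draw one uniformly random point of $N_p(m)$.
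>    - Among $p$ and the drawn points, make the one most similar to $q$ the new $p$.
> 3. Return the point of $\{p\}\cup N_p(2D^2)$ most similar to $q$.

THEOREM 1. *Suppose that $S\cup\{q\}$ satisfies (1) and (2) with constant $D$. Then Winwalk always returns the nearest neighbor of $q$, within the following bounds.*

*Preprocessing space:* $\mathcal{O}(n^2)$.
*Preprocessing time:* $\mathcal{O}(n^2\log n)$.
*Expected query time:* $\mathcal{O}(D\log n\log\log n+D^2)$.

PROOF. Consider a round that starts at $p$, and put $r=\mathrm{rank}_q(p)$. By (3) we have $r/D\le\mathrm{rank}_p(q)\le Dr$. The loop condition therefore gives $r\ge2$, and the choice of $a$ gives $r/D\le a<2Dr$. So the window $[a,4D^2a]$ contains the power of two $m\in[2Dr,4Dr)$. By (1) with $z=q$, the set $N_p(m)$ contains all $\lfloor r/2\rfloor$ database points $x$ with $\mathrm{rank}_q(x)\le r/2$. Hence, whatever happened before, the round reduces $r$ to at most $r/2$ with probability at least
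$$\frac{\lfloor r/2\rfloor}{4Dr}\ge\frac1{12D}.$$

Since $r$ never increases, it is halved at most $\log n$ times. The expected number of rounds is thus at most $12D\log n$. A round costs $\mathcal{O}(\log\log n+\log D)$, and
$$\log D=\log\log n+\log\frac{D}{\log n}\le\log\log n+\frac{D}{\log n}.$$
Multiplying gives the stated query time, which also covers step 3. The preprocessing bounds are those of sorting $n$ lists.

In step 3 we have $\mathrm{rank}_p(q)\le D$. The nearest neighbor $p^*$ has $\mathrm{rank}_{p^*}(q)\le D$ by (3). So (2) gives $\mathrm{rank}_p(p^*)\le2D^2$, and $p^*$ is returned. □

**Remark 1 (removing $\log\log n$).** If $a$ and $a'$ belong to consecutive rounds, then $a'<2Dr\le2D^2a$. We can therefore find $a'$ by stepping down through the powers of two from $2D^2a$, with at most $2+\log(2D^2a/a')$ comparisons. The terms $\log(a/a')$ telescope to at most $\log(2n)$. With this change, Theorem 1 holds with expected query time $\mathcal{O}(D\log(2D)\log n+D^2)$.

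**Remark 2 (assuming only the first inequality).** Only the last paragraph of the proof uses (2). Without (2) there are two options.

- *Keep zero error.* In step 3, inequality (3) gives $\mathrm{rank}_q(p)\le D^2$. Then (1) gives $\mathrm{rank}_p(p^*)\le D(D^2+1)\le2D^3$. Scanning $N_p(2D^3)$ yields zero error in expected time $\mathcal{O}(D\log n\log\log n+D^3)$.
- *Keep the query time.* Ignore the loop condition, perform $\lceil48D\ln n\rceil$ rounds, and return $p$. The halving estimate holds whenever $r\ge2$, so each round multiplies $\mathbb{E}[r-1]$ by at most $1-1/(24D)$. At the end, $\Pr[r>1]\le\mathbb{E}[r-1]\le1/n$.

### Discussion.

The proof in [1] is already short, and the two arguments compare as follows.

- Both rest on the observation of [1] that the points better than $p$ lie among the first $\mathcal{O}(Dr)$ neighbors of $p$. Both end with a scan.
- Our proof has no levels and no notion of a successful trip. The tuned sample size, its tail estimate, the union bound and the restart analysis all disappear. In their place are two elementary inequalities, one locating the window and one bounding $\log D$.
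- The factor $\log\log n$ comes from a union bound in [1]. Here it pays for a binary search and for the width of the window, and Remark 1 replaces it by $\log(2D)$.

## 4. THE FIRST INEQUALITY IS NOT ENOUGH

In this section an algorithm may preprocess $S$ arbitrarily. It learns about a query $q$ only by *probing* points $x\in S$, and a probe reveals $\sigma(q,x)$ and $\sigma(x,q)$. This includes all combinatorial algorithms.

THEOREM 2. *For every integer $K\ge2$ there are a number $D$, a database $S$ of $n=(D/8)^3$ points, a finite family of queries and an asymmetric similarity function with the following properties. Each query together with $S$ satisfies (1) with constant $D$. On one of the queries, every algorithm that has zero error on the family makes more than $(K-1)D^2/64$ probes.*

For these instances $D\log n\log\log n+D^2=\mathcal{O}(D^2)$, with an absolute constant. Since $K$ is arbitrary, the guarantee of Theorem 1 is impossible under (1) alone.

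PROOF. We build a query $q$, and for every small set $T$ of probes a query $q_T$ that agrees with $q$ on $T$ but has a different nearest neighbor. Put $b=2K^2\,2^{4K^2}$, $n=b^3$ and $D=8b$.

*The database.* Partition $S$ successively as follows:

- $S$ consists of $b$ *clusters* of size $b^2$;
- each cluster consists of $b/(2K)$ *groups* of size $2Kb$;
- each group consists of $4K^2$ *pieces* of equal size;
- each piece consists of $2^{4K^2}$ *blocks* of size $K$.

A *half* is a union of $2K^2$ pieces of one group, so it has $Kb$ points. A group has at most $2^{4K^2}$ halves, and each half contains at least that many blocks. We can thus assign to every half $H$ a block $B_H\subset H$, with different halves receiving different blocks.

Call singletons, blocks, groups, clusters and $S$ itself *cells*. The five cells containing a given point are nested, and each is at most $2b$ times as large as the previous one. Let each $z\in S$ order $S$ so that every cell containing $z$ is an initial segment. If $z\in B_H$, make $H$ an initial segment as well. Write $\rho_z(x)$ for the position of $x$ in this order, counted from 0, and set $\sigma(z,x)=-\rho_z(x)$.

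LEMMA 1. *Let $z\in S$ and $f:S\to[0,\infty)$. Suppose that $f(x)\ge|Q|/2$ whenever a cell $Q$ contains $z$ but not $x$. Then $\rho_x(y)\le4b(f(x)+f(y))$ for all $x,y\in S$.*

PROOF. Assume $x\ne y$. Let $Q$ be the largest cell that contains $z$ and misses at least one of $x,y$. Then $f(x)+f(y)\ge|Q|/2$. The next cell contains both points, so $\rho_x(y)\le2b|Q|$. □

*The queries.* We describe a query by the rank $r(x)$ that it gives to each $x\in S$ and the rank $h(x)$ that it receives from $x$. These can be chosen independently. Let the similarity from the query to $x$ decrease with $r(x)$, and let the similarity from $x$ to the query be $\frac12-h(x)$.

Fix a point $p$ and let $C$ be its cluster. Define $q$ by
$$r(x)=\rho_p(x)+1,\qquad h(x)=\min(b\,r(x),\,b^2).$$

Now let $C\subseteq T\subseteq S$ with $|T|\le Kb^2$. By averaging, some cluster $C'$ contains at most $Kb\le b^2/2$ points of $T$, and some group in $C'$ contains at most $2K^2$. This group has a half $H$ disjoint from $T$. Choose $w\in B_H$.

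The ranking $r_T$ of the query $q_T$ lists first $C'\setminus T$ in the order of $w$, then $T$ in the order of $q$, and then the remaining points. Put
$$h_T(x)=\begin{cases}h(x),&x\in T,\\ \min(b\,r_T(x),\,b^2),&x\notin T.\end{cases}$$
The two queries order $T$ in the same way and $h_T=h$ on $T$. We may therefore choose the similarity values so that a probe in $T$ gives the same result for both.

*Inequality (1).* Inserting a query turns $\rho_x(y)$ into a rank between $\rho_x(y)$ and $2\rho_x(y)$. Since $D=8b$, it suffices to check the following for all $x,y,z\in S$, both for $(r,h)$ and for $(r_T,h_T)$:

- (a) $\rho_x(y)\le4b(\rho_z(x)+\rho_z(y))$;
- (b) $\rho_x(y)\le4b(r(x)+r(y))$;
- (c) $h(x)\le b\,r(x)$ and $h(x)\le b\,h(z)$;
- (d) $r(x)\le2b(\rho_z(x)+h(z))$.

Lemma 1 with $f=\rho_z$ gives (a). With $f=r$ and $z=p$ it gives (b) for $q$. For $q_T$ take $f=r_T$ and $z=w$. The lemma applies because every cell $Q$ with $w\in Q\subseteq C'$ has at least half of its points outside $T$, and $q_T$ lists these points first.

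The first part of (c) holds by definition, except for $q_T$ at points $x\in T$. There $r_T(x)\ge b^2/2$ and $h_T(x)\le b^2$, which suffices. The second part holds because $h$ and $h_T$ take values in $[b,b^2]$.

Inequality (d) is trivial if the sum in parentheses is at least $b^2$, since $n=b^3$. So assume that $x$ and $z$ share a cluster and that $z$ gives the query a rank below $b^2$. For $q$ this forces $z\in C$, so $r(x)\le b^2\le b\,h(z)$. For $q_T$ there are two cases.

- If $z\in T$, then again $z\in C$. So $x\in C$ and $r_T(x)\le2b^2\le2b\,h_T(z)$.
- If $z\notin T$, then $r_T(z)<b$. So $x,z\in C'$ and $r_T(x)\le b^2+|T|\le2Kb^2$. This proves (d) unless $\rho_z(x)+h_T(z)<Kb$. In that case $r_T(z)<K$, so $z\in B_H$. Then $\rho_z(x)<Kb$ gives $x\in H$, and $r_T(x)\le Kb\le b\,h_T(z)$.

*The lower bound.* Suppose that a run of a zero-error algorithm on $q$ ends after at most $(K-1)b^2$ probes. It returns $p$. Let $T$ consist of $C$ and the probed points. With the same random choices, the algorithm makes the same run on $q_T$ and again returns $p\in T$. But the nearest neighbor of $q_T$ is $w\notin T$, a contradiction. So more than $(K-1)b^2=(K-1)D^2/64$ probes are needed. □

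## 5. RELATED WORK AND OPEN PROBLEMS

### Related work.

The closest work is [1], which contains the simplest earlier proof of these bounds that we know. The framework, the sorted lists, the use of (1) to locate better points, the stopping test and the final scan all come from there.

Two further ideas in our proof are borrowed. The first is to let the distance between the current point and the query determine the sampling radius. Karger and Ruhl [3] do this in growth-restricted metrics. In the rank setting, Tschopp and Diggavi [7] use the position of the query in a sorted list to confine its neighbors to an annulus.

The second is to sample at many scales and bound the waiting time for each halving. This is Kleinberg's analysis of small-world routing [4]. Liben-Nowell et al. [5] developed a version based on ranks. Karbasi, Ioannidis and Massoulié [2] applied memoryless greedy walks to comparison-based search under a doubling assumption. In our setting, sampling all $\log n$ scales would give a walk of cost $\mathcal{O}(D\log^2n)$. Our addition is that (3) leaves only $\mathcal{O}(1+\log D)$ scales, which is few enough to meet the bound of [1].

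Later algorithms for sets with small disorder reduce the preprocessing cost by building hierarchies. Lifshits and Zhang [6] use nets and answer queries with $\mathcal{O}(D^4\log n)$ comparisons. Tschopp et al. [7, 8] use random samples and allow a small probability of error. They assume four disorder inequalities, including (1) and (2). A lower bound of $\Omega(D\log(n/D^2)+D^2)$ for zero-error search appears in [7]. We know of no earlier statement of Theorem 2.

### Next steps.

**Optimal query time.** Under (1) and (2), can the factor $\log(2D)$ in Remark 1 be removed?

**Zero error under one inequality.** In Theorem 2 we have $\log D=\Theta(K^2)$, so its instances require $\Omega(D^2\sqrt{\log D})$ probes. For $n$ polynomial in $D$, Remark 2 gives the upper bound $\mathcal{O}(D^3)$. What is the true order?

**Symmetric similarities.** Our lower bound uses asymmetry. Does (1) alone suffice for the guarantee of Theorem 1 when $\sigma$ is symmetric?
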